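# Alternating Diffusion Dominates Local Reversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal sampler alternates Gaussian noising and denoising. Its standard guarantee assumes a log-Sobolev inequality (LSI), which says that one particular process, the Langevin diffusion, mixes rapidly. This assumption fails for discrete targets and for targets with separated components. We prove that any reversible jump–diffusion can replace the Langevin diffusion, for every target and with no dependence on the dimension.

Suppose some process with unit diffusivity and jumps of length at most $r$ has modified log-Sobolev constant $C$. Then for $h\ge r^2$, the target convolved with $\mathcal N(0,hI_d)$ satisfies an LSI with constant $h+7C$, and the sampler converges at the corresponding rate. Longer jumps are charged an explicit weight. In $L^2$ we determine the optimal weight exactly and show that one iteration is bounded by the resolvent of the process. We also prove that adding noise restores an LSI after an arbitrary bounded displacement of the target. For quadratic spin systems with bounded interaction norm, one parallel, rejection-free iteration is worth a constant fraction of a Glauber sweep.

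## 1 Introduction

Sampling from a distribution $\pi$ known up to normalization underlies much of Bayesian computation and generative modeling. The proximal sampler (Lee et al., 2021) repeatedly adds Gaussian noise of variance $h$ and then draws from the posterior. Chen et al. (2022) showed that it converges exponentially when $\pi$ satisfies an LSI. Guarantees for sampling with membership queries rest on the same analysis (Kook et al., 2024; Vempala & Wibisono, 2026).

Takagi & Nitanda (2026) implement the posterior step by simulating a reverse diffusion, using interacting particles and function values only. They argue that this lets $h$ be chosen from global features of $\pi$, such as the distance between modes, and they test the method on two disjoint tori. Their convergence theorem still assumes an LSI, so it does not cover that target.

The assumption is restrictive because Langevin paths are continuous. A gap of any width makes the LSI constant infinite, although the proximal sampler jumps over narrow gaps easily. General LSI bounds for Gaussian convolutions (Chen et al., 2021) allow gaps, but they deteriorate exponentially once $h$ is below the squared diameter of the support. On $\{0,1\}^d$ that threshold is of order $d$. Meanwhile, many discrete and disconnected targets are known to admit fast dynamics made of short jumps. We therefore ask: *does alternating diffusion converge rapidly whenever some local dynamics does?*

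### 1.1 Contributions

We answer this question for all reversible jump–diffusions. The dynamics enters only the analysis, so the sampler does not need to know it.

- We show that a modified LSI for any such dynamics gives a dimension-free LSI for the noised target, and exponential convergence in KL and Rényi divergence (Theorem 2). The Langevin case is exactly the rate of Chen et al. (2022).
- We prove an operator inequality that compares the whole spectrum and needs no functional inequality (Theorem 3). Its dependence on the jump length is optimal at every length. The same argument limits how much local particle interactions can accelerate an exact sampler.
- We show that moving each point of an LSI measure by at most $r$, and then adding noise of variance $r^2$, gives LSI constant $O(C+r^2)$ in every dimension (Theorem 4).

These results bound the number of iterations. We allow inexact backward steps and give a family where the step is explicit, but we do not bound its query cost for general targets.

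## 2 Preliminaries

### 2.1 Definitions

We write $H_\nu(\mu)$ for the KL divergence of $\mu$ from $\nu$ and $\mathcal R_{q,\nu}(\mu)$ for the Rényi divergence of order $q\ge1$, with $\mathcal R_{1,\nu}=H_\nu$. For a nonnegative random variable $U$, let
$$\operatorname{Ent}U=\mathbb E[U\log U]-\mathbb EU\log\mathbb EU .$$
The symbol $Z$ denotes an independent standard Gaussian of the appropriate dimension, and $\Phi$ is the standard normal distribution function. Norms of matrices are operator norms. The class $C_b^1$ consists of bounded functions with bounded continuous gradient.

A measure $\nu$ satisfies an LSI with constant $C$ if
$$\operatorname{Ent}_\nu u\le\frac C2\int\frac{\|\nabla u\|^2}{u}\,d\nu\qquad\text{for all }u\in C_b^1\text{ with }\inf u>0 .$$

### 2.2 Proximal Sampling

Let $\pi$ be any probability measure on $\mathbb R^d$. Let $P_t$ be the Gaussian kernel of covariance $tI_d$, and put $\pi_t=\pi P_t$. Throughout, $X\sim\pi$ and $Y=X+\sqrt hZ$. The backward kernel is the law of $X$ given $Y=y$:
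$$Q_h(y,dx)\propto e^{-\|x-y\|^2/(2h)}\,\pi(dx).$$
The iterates of the proximal sampler have laws $\rho_{k+1}=\rho_kP_hQ_h$.

The Markov operator on $L^2(\pi)$ is $K_h=P_hP_h^*$, where $P_h^*u(Y)=\mathbb E[u(X)\mid Y]$. Thus $0\preceq K_h\preceq I$. The relaxation time $\tau_h$ is defined by requiring that $K_h$ have norm $1-1/\tau_h$ on mean-zero functions.

### 2.3 Connections to Diffusion Processes

The two half-steps are the heat flow and its time reversal. Each contracts divergences under an LSI.

**Lemma 1 (Chen et al., 2022, Appendix A.4).** *Let $\pi$ have a smooth positive density and satisfy an LSI with constant $C$. For $q\ge1$,*
$$\mathcal R_{q,\pi_h}(\rho P_h)\le\frac{\mathcal R_{q,\pi}(\rho)}{(1+h/C)^{1/q}},\qquad \mathcal R_{q,\pi}(\rho'Q_h)\le\frac{\mathcal R_{q,\pi_h}(\rho')}{(1+h/C)^{1/q}} .$$

**Theorem 1 (Chen et al., 2022, Theorem 3).** *Under the same assumptions,*
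$$\mathcal R_{q,\pi}(\rho_k)\le(1+h/C)^{-2k/q}\,\mathcal R_{q,\pi}(\rho_0).$$

## 3 Reference Dynamics

### 3.1 Reversible Jump–Diffusions

A *reference dynamics* for $\pi$ consists of a measurable field $A(x)$ of positive semidefinite matrices and a kernel of jump rates $\kappa(x,dx')$ on $x'\ne x$. We require the measure $\pi(dx)\kappa(x,dx')$ to be symmetric. For $u\in C_b^1$, the energy and the entropy production are
$$\mathcal E(u)=\int\langle\nabla u,A\nabla u\rangle\,d\pi+\frac12\iint\big(u(x')-u(x)\big)^2\,\pi(dx)\kappa(x,dx'),$$
$$\mathcal I(u)=\int\frac{\langle\nabla u,A\nabla u\rangle}{u}\,d\pi+\frac12\iint\big(u(x')-u(x)\big)\log\frac{u(x')}{u(x)}\,\pi(dx)\kappa(x,dx'),$$
where $\inf u>0$ in the second formula.

The dynamics satisfies a *Poincaré inequality* with constant $C$ if $\operatorname{Var}_\pi u\le C\mathcal E(u)$. It satisfies a *modified log-Sobolev inequality* (MLSI) with constant $C$ if $\operatorname{Ent}_\pi u\le\frac C2\mathcal I(u)$. The MLSI expresses exponential decay of KL divergence along the process (Bobkov & Tetali, 2006). For $A=I_d$ and $\kappa=0$ it is the LSI.

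### 3.2 The Cost of a Jump

Consider a jump of length $\ell\sqrt h$. An observer who sees one of its two endpoints through the noise guesses wrongly with probability $\Phi(-\ell/2)$. We weight each jump by the inverse of this probability. A second weight gives the exact $L^2$ constant:
$$w(\ell)=\frac2{\Phi(-\ell/2)},\qquad w^*(\ell)=\frac{2\lambda(\ell)}{\ell^2(1-\lambda(\ell))},\qquad\lambda(\ell)=\mathbb E\tanh\Big(\frac{\ell^2}4+\frac{\ell Z}2\Big).$$
Appendix A.2 shows that $w^*\le w/8$ and that both weights equal $e^{(1+o(1))\ell^2/8}$ as $\ell\to\infty$.

Writing $v=x'-x$, define the *diffusivity at step size $h$* by
$$D_h=\operatorname*{ess\,sup}_{x\sim\pi}\Big\|A(x)+\int w\Big(\frac{\|v\|}{\sqrt h}\Big)\,vv^\top\,\kappa(x,dx')\Big\|. \tag{1}$$
Define $D_h^*$ in the same way with $w^*$. Then $D_h^*\le D_h$, and $D_h$ is nonincreasing in $h$. We assume both quantities are positive. Bounds involving an infinite diffusivity are void.

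The operator norm in (1) is what makes our results dimension-free. Running a clock on each of $d$ coordinates costs no more than running one clock. For example, suppose that all jumps have length at most $r$ and that $A+\int vv^\top\kappa\preceq I_d$. Then
$$D_h\le2/\Phi(-1/2)<7\qquad\text{for }h\ge r^2. \tag{2}$$
This holds with $r=1$ for the Glauber dynamics of every measure on $\{0,1\}^d$, where each coordinate is resampled at rate one.

## 4 Theoretical Analysis

All proofs are in Appendix A. The starting point is that the noise controls the energy of every reference dynamics.

**Lemma 2 (Energy comparison).** *For every reference dynamics and every bounded measurable $g$,*
$$\mathcal E(P_hg)\le\frac{D_h^*}h\,\mathbb E\operatorname{Var}(g(Y)\mid X).$$
*If also $\inf g>0$, then*
$$\mathcal I(P_hg)\le\frac{2D_h}h\,\mathbb E\operatorname{Ent}(g(Y)\mid X).$$

The proof charges a jump in direction $e$ only to the component of the noise along $e$. The geometric Brascamp–Lieb inequality then adds the charges over all directions.

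**Theorem 2 (Main convergence bound).** *Suppose some reference dynamics for $\pi$ satisfies an MLSI with constant $C$. Then for every $h>0$:*

1. *The measure $\pi_h$ satisfies an LSI with constant $h+CD_h$.*
2. *The proximal sampler satisfies*
$$H_\pi(\rho_k)\le\Big(1+\frac h{CD_h}\Big)^{-k}H_\pi(\rho_0).$$
3. *For $q\ge1$, each half-step contracts the Rényi divergence by the factor $\exp\big(-\frac1q\int_0^h\frac{dt}{t+CD_t}\big)$. Hence*
$$\mathcal R_{q,\pi}(\rho_k)\le\exp\Big(-\frac{2k}q\int_0^h\frac{dt}{t+CD_t}\Big)\,\mathcal R_{q,\pi}(\rho_0).$$

For the Langevin diffusion $D_t=1$, and part 3 is Theorem 1. Under (2), accuracy $\varepsilon$ in KL divergence is reached once
$$k\ge(1+7C/h)\log\big(H_\pi(\rho_0)/\varepsilon\big).$$
So $\sqrt h$ needs to match the length of one jump, however large the support is.

The forward contraction also absorbs errors in the backward step. Put $B_h=3+2CD_{h/2}/h$.

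**Corollary 1 (Inexact backward steps).** *Under the assumption of Theorem 2, every $u\ge0$ of finite entropy satisfies*
$$\operatorname{Ent}_\pi u\le B_h\,\mathbb E\operatorname{Ent}(u(X)\mid Y). \tag{3}$$
*Suppose that in each iteration the output has conditional law $\hat Q(y,\cdot)$ given the noised point $y$, with $\mathbb E\,H_{Q_h(y,\cdot)}(\hat Q(y,\cdot))\le\varepsilon$. Then*
$$H_\pi(\rho_k)\le(1-1/B_h)^kH_\pi(\rho_0)+B_h\varepsilon .$$

This is an analogue of Proposition 1 of Takagi & Nitanda (2026) for targets without an LSI. Its proof uses only noise levels in $[h/2,h]$. It therefore also applies when denoising stops at a level $\delta\le h/2$, with target $\pi_\delta$ and step size $h-\delta$.

In $L^2$ the comparison holds between operators. Let $-L$ be the generator of the reference dynamics. Precisely, $L$ is any nonnegative self-adjoint operator on $L^2(\pi)$ whose quadratic form is defined on $C_b^1$ and equals $\mathcal E$ there.

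**Theorem 3 (Optimal operator comparison).** *For every $\pi$, every such $L$ and every $h>0$,*
$$K_h\preceq\Big(I+\frac h{D_h^*}L\Big)^{-1}. \tag{4}$$
*Equality holds for the uniform measure on any two points with a constant jump rate. Hence $w^*(\ell)$ cannot be lowered at any $\ell$. Moreover, a Poincaré inequality with constant $C$ for any reference dynamics gives $\tau_h\le1+CD_h^*/h$.*

The right side of (4) is an implicit Euler step of length $h/D_h^*$ for the reference process. The proximal sampler is at least as good as this step for all reference processes simultaneously. The next corollary needs no spectral gap.

**Corollary 2 (Warm starts).** *Let $\xi(t)=\sup_{0\le u\le1}\operatorname{Var}_\pi(e^{-tL}u)$. If $\rho_0\le M\pi$, then for all $t>0$,*
$$\chi^2(\rho_k\,\|\,\pi)\le M^2\xi(t)+M\exp\Big(-\frac k{1+2tD_h^*/h}\Big).$$

The comparison also restricts interacting systems. Let $(X_k)$ be any stationary sequence with marginal $\pi$, such as the path of one particle in an exact sampler with any number of particles. Take $A=0$, and let $\pi(dx)\kappa(x,dx')$ be the symmetrized law of $(X_0,X_1)$ off the diagonal.

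**Corollary 3 (Limits of interaction).** *If $\tau_h>1$, then*
$$\sup_u\operatorname{Corr}\big(u(X_0),u(X_k)\big)\ge1-\frac{k^2D_h^*}{h(\tau_h-1)} .$$
*If $(X_k)$ is a function of a stationary reversible Markov chain, then $k^2$ can be replaced by $k$.*

Thus, when $D_h^*=O(h)$, reversible interactions decorrelate a given particle at most a constant factor faster than the ideal proximal sampler. Arbitrary interactions gain at most a square root, as for lifted chains (Chen et al., 1999).

Our last result requires no dynamics for $\pi$. It covers discretized or fragmented versions of a well-behaved measure.

**Theorem 4 (Stability under displacement).** *Let $\nu$ satisfy an LSI with constant $C$. Suppose $X\sim\pi$ and $X_0\sim\nu$ can be coupled with $\|X-X_0\|\le r$ almost surely. For $h>0$ put $a=r/\sqrt h$. Then $\pi_h$ satisfies an LSI with constant*
$$c_0\,\frac{(1+a)^2}{\Phi(-a)}\,(C+h),$$
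*where $c_0$ is universal.*

For $h\ge2r^2$, Lemma 1 applied to $\pi_{h/2}$ then gives convergence in $O\big((1+C/h)\log(H_\pi(\rho_0)/\varepsilon)\big)$ iterations. Appendix A.7 shows that neither the exponent $a^2/2$ here nor the exponent $\ell^2/8$ in Theorem 2 can be reduced.

## 5 Examples

### 5.1 Quadratic Spin Systems

**Setup.** Let $\mu_1,\dots,\mu_d$ be probability measures on $[-1,1]$, and let
$$\mu(d\sigma)\propto e^{\langle\sigma,\Theta\sigma\rangle/2}\prod_i\mu_i(d\sigma_i),\qquad0\prec\Theta\preceq\beta I_d .$$
Positivity is no restriction, because a diagonal shift can be absorbed into the $\mu_i$. This family contains all Ising models, with arbitrary external fields.

Take $\pi$ to be the law of $\Theta^{1/2}\sigma$ and $h=1$. One iteration draws $y=\Theta^{1/2}\sigma+Z$. It then resamples all spins independently, from the laws proportional to $e^{(\Theta^{1/2}y)_i\sigma_i}\mu_i(d\sigma_i)$. This is the Gaussian auxiliary-variable sampler of Martens & Sutskever (2010).

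Let $\tau_G$ and $C$ be the Poincaré and MLSI constants of the Glauber dynamics, with rate one at each site.

**Results.**

**Proposition 1.** *For every such system:*

1. *$\tau_G\le\tau_1\le1+\beta\tau_G/\Phi(-\sqrt\beta)$.*
2. *Started from $\prod_i\mu_i$, the sampler has KL divergence at most $\frac{\beta d}2\big(1+\frac{\Phi(-\sqrt\beta)}{8\beta C}\big)^{-k}$ after $k$ iterations.*
3. *Let $\alpha_S\ge0$ be weights on the subsets of $\{1,\dots,d\}$ with $\sum_{S\ni i}\alpha_S\ge1$ for all $i$. Then*
$$\operatorname{Ent}_\mu u\le\Big(3+\frac{16\beta C}{\Phi(-\sqrt{2\beta})}\Big)\sum_S\alpha_S\,\mathbb E\operatorname{Ent}(u\mid\sigma_{S^c}).$$

**Discussion.** Part 1 shows that the relaxation bound of Theorem 3 is tight up to constants on this whole family when $\beta=O(1)$. If also $C=O(1)$, part 2 samples in $O(\log(d/\varepsilon))$ iterations. For Ising models, each iteration consists of two matrix–vector products and $d$ independent coin flips.

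Part 3 upgrades the MLSI to entropy factorization over arbitrary blocks. None of these statements assumes bounded degrees, lower bounds on marginals, or mixing under other external fields.

### 5.2 Uniform Distributions on Bounded Domains

**Setup.** Let $\pi$ be uniform on a finite union of at least two bounded connected smooth domains with disjoint closures. Let $\Delta$ be the smallest number such that joining all pairs of components at distance at most $\Delta$ gives a connected graph.

**Results.**

**Proposition 2.** *As $h\to0$, $h\log\tau_h\to\Delta^2/8$.*

**Discussion.** For such targets, including the two tori of Takagi & Nitanda (2026), the relevant distance between modes is the widest gap that must be crossed. The distances between the centers of the components do not enter the exponent.

## 6 Connections to Other Sampling Methods

Without jumps, Theorem 2 contains the convolution bound of Chafaï (2004) and the contraction estimates of Chen et al. (2022) and Klartag & Ordentlich (2024) under an LSI. The nonconvex result of Vempala & Wibisono (2026) assumes a Poincaré inequality, which forces the domain to be connected.

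Bardet et al. (2018) and Chen et al. (2021) study functional inequalities for Gaussian convolutions, and we use the same entropy decomposition. For support in a ball of radius $R$, the latter obtain the constant $6(4R^2+h)e^{4R^2/h}$. This setting corresponds to the dynamics that jumps to an independent sample, for which Theorem 2 gives $h+16R^2/\Phi(-R/\sqrt h)$. Other dynamics replace the diameter by the length of a single move.

For mixture targets, Qin (2026) gives decomposition bounds for the proximal sampler. Oberdörster (2026, Section 4.1.2) discusses a spectral gap bound governed by the largest Wasserstein distance between components. Our results need no decomposition into components.

The closest analogue of our comparison is due to Lee (2024). He shows that resampling $k$ random coordinates is about $k$ times faster than resampling one, in $\chi^2$ divergence and, under approximate tensorization, in KL divergence. We treat Gaussian noise and moves in arbitrary directions, and we assume only an MLSI.

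Inequality (3) is the conservation of entropy along stochastic localization. Chen & Eldan (2022) derive it from bounds on the tilts of $\pi$ and then deduce an MLSI. Corollary 1 gives the converse implication. The product structure used in Section 5.1 also underlies Bauerschmidt & Bodineau (2019). Blanca et al. (2022) prove block factorization for bounded-degree systems from spectral independence under all pinnings.

Finally, Theorem 4 resembles the invariance of Sobolev inequalities under rough isometries (Coulhon & Saloff-Coste, 1995). That theory uses local volume doubling, whose constant on $\mathbb R^d$ is exponential in $d$.

## 7 Conclusion

One proximal iteration does at least as well as an implicit step of length $h/D_h^*$ of any reversible jump–diffusion, and a parallel statement holds for entropy. This replaces the isoperimetric assumption by the existence of some fast local dynamics, with no loss in the dimension.

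Two questions remain open. Our weights charge a move by its Euclidean length, so they are pessimistic for chains that move all coordinates at once. It also remains to identify further targets for which the backward step can be implemented with few function values at the required step size.

## A Proofs and Technical Details

### A.1 Projections of the Noise

For a unit vector $e$, let $Z^\perp=Z-\langle Z,e\rangle e$ and
$$\Pi_eF(z)=\mathbb EF\big(\langle z,e\rangle e+Z^\perp\big).$$
The next lemma is the entropic form of the geometric Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009). We include the usual semigroup proof.

**Lemma 3.** *Let $c$ be a measure on the unit sphere with $\int ee^\top c(de)\preceq bI_d$. For bounded measurable $F$,*
$$\int\operatorname{Var}(\Pi_eF(Z))\,c(de)\le b\operatorname{Var}F(Z).$$
*If $\inf F>0$, the same inequality holds with $\operatorname{Ent}$ in place of $\operatorname{Var}$.*

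*Proof.* Let $F_t$ be the Ornstein–Uhlenbeck evolution of $F$. Then
$$\operatorname{Var}F(Z)=2\int_0^\infty\mathbb E\|\nabla F_t(Z)\|^2dt,\qquad\operatorname{Ent}F(Z)=\int_0^\infty\mathbb E\frac{\|\nabla F_t(Z)\|^2}{F_t(Z)}\,dt .$$
The projection $\Pi_e$ commutes with the semigroup, and $\nabla\Pi_eF_t=e\,\Pi_e(\partial_eF_t)$. By Cauchy–Schwarz,
$$(\Pi_e\partial_eF_t)^2\le\Pi_e\big[(\partial_eF_t)^2\big],\qquad\frac{(\Pi_e\partial_eF_t)^2}{\Pi_eF_t}\le\Pi_e\Big[\frac{(\partial_eF_t)^2}{F_t}\Big].$$
Apply the two identities to $\Pi_eF$ and integrate in $e$. Since $\int(\partial_eF_t)^2c(de)\le b\|\nabla F_t\|^2$, both claims follow. ∎

### A.2 Two-Point Inequalities

For bounded measurable $\phi:\mathbb R\to\mathbb R$, let $m(s)$, $V(s)$ and $S(s)$ be the mean, variance and entropy of $\phi(s+Z)$. Statements involving $S$ assume $\inf\phi>0$.

**Lemma 4.** *We have $m'(0)^2\le V(0)$ and $m'(0)^2/m(0)\le2S(0)$. For $\ell>0$,*
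$$\big(m(\ell)-m(0)\big)^2\le\ell^2w^*(\ell)\,\big(V(0)+V(\ell)\big), \tag{5}$$
$$\big(m(\ell)-m(0)\big)\log\frac{m(\ell)}{m(0)}\le2\ell^2w(\ell)\,\big(S(0)+S(\ell)\big). \tag{6}$$

*Proof.* Let $\gamma_s$ be the density of $\mathcal N(s,1)$, so that $\int\min(\gamma_0,\gamma_\ell)=2\Phi(-\ell/2)$.

**Variance.** The first bound follows from $m'(0)=\operatorname{Cov}(Z,\phi(Z))$.

For (5), let $\epsilon$ be a uniform sign and $T=\frac\ell2(1+\epsilon)+Z$. Then $\mathbb E[\epsilon\mid T]=\tanh\big(\frac\ell2(T-\frac\ell2)\big)$. This variable has variance $\mathbb E\big[\epsilon\,\mathbb E[\epsilon\mid T]\big]=\lambda(\ell)$. Put $b=(m(\ell)-m(0))/2$, which equals $\operatorname{Cov}(\phi(T),\mathbb E[\epsilon\mid T])$. Cauchy–Schwarz gives
$$b^2\le\lambda(\ell)\operatorname{Var}\phi(T)=\lambda(\ell)\Big(b^2+\frac{V(0)+V(\ell)}2\Big).$$
Rearranging gives (5).

**Entropy.** By homogeneity assume $m(0)=1$. The density $\phi\gamma_0$ has KL divergence $S(0)$ from $\gamma_0$. By the transport inequality of Talagrand (1996), there is a variable $U$, coupled with $Z$, such that
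$$Z+U\sim\phi\gamma_0,\qquad\mathbb EU^2\le2S(0).$$
Since $m'(0)=\mathbb EU$, the derivative bound follows.

Inequality (6) is invariant under the reflection $s\mapsto\ell-s$. So we may assume $m(0)=1$ and $m(\ell)=e^{-t}$ with $t\ge0$. Its left side is then $t(1-e^{-t})$. We have
$$e^{-t}=\mathbb E\big[e^{\ell Z-\ell^2/2}\,e^{\ell U}\big].$$
Apply Jensen's inequality under the probability measure tilted by $e^{\ell Z-\ell^2/2}$, and separately under the original measure. With Cauchy–Schwarz, this gives
$$t\le\ell e^{\ell^2/2}\sqrt{2S(0)},\qquad t\le\ell^2/2+\ell\sqrt{2S(0)} .$$
If $\ell^2\le4/3$, the first bound gives $t^2\le8\ell^2S(0)$, because $e^{4/3}<4$. If $t\ge\ell^2$, the second bound gives the same inequality. In both cases (6) follows from $t(1-e^{-t})\le t^2$ and $w\ge4$.

It remains to treat $\ell^2>4/3$ and $0<t<\ell^2$. Using $s\coth s\le1+s$,
$$t(1-e^{-t})=t\coth(t/4)\,(1-e^{-t/2})^2\le(4+t)(1-e^{-t/2})^2\le4\ell^2(1-e^{-t/2})^2 .$$
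On the other hand, the inequality $y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$ yields
$$S(0)+S(\ell)\ge\int\big[(\sqrt\phi-1)^2+(\sqrt\phi-e^{-t/2})^2\big]\min(\gamma_0,\gamma_\ell)\ge(1-e^{-t/2})^2\,\Phi(-\ell/2).$$
The last two displays give (6). ∎

We also record the properties of $w^*$ used in Section 3.2. Since $\tanh$ is odd and 1-Lipschitz, $\lambda(\ell)\le\ell^2/4$. Moreover,
$$1-\lambda(\ell)=\mathbb E\operatorname{Var}(\epsilon\mid T)=2\int\frac{\gamma_0\gamma_\ell}{\gamma_0+\gamma_\ell}\in\big[2\Phi(-\ell/2),\,4\Phi(-\ell/2)\big].$$
Hence $w^*\le w/8$, and both weights equal $e^{(1+o(1))\ell^2/8}$ as $\ell\to\infty$.

### A.3 Proof of Lemma 2

Let $u=P_hg$ and $F_x(z)=g(x+\sqrt hz)$. Put $S(x,e)=\operatorname{Ent}(\Pi_eF_x(Z))$, so that $S(x,-e)=S(x,e)$.

For fixed $x$ and $e$, apply Lemma 4 to $\phi(s)=\mathbb EF_x(se+Z^\perp)$. The variable $\phi(s+Z)$ has mean $u(x+s\sqrt he)$ and entropy $S(x+s\sqrt he,e)$. Therefore
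$$\frac{(\partial_eu(x))^2}{u(x)}\le\frac2h\,S(x,e).$$
For $v=x'-x$ and $e=v/\|v\|$, inequality (6) gives
$$\big(u(x')-u(x)\big)\log\frac{u(x')}{u(x)}\le\frac2h\,\|v\|^2\,w\Big(\frac{\|v\|}{\sqrt h}\Big)\big(S(x,e)+S(x',e)\big).$$

Diagonalize $A(x)=\sum_ia_ie_ie_i^\top$. Let $c_x$ be the sum of $\sum_ia_i\delta_{e_i}$ and the image of $\|v\|^2w(\|v\|/\sqrt h)\,\kappa(x,dx')$ under $x'\mapsto v/\|v\|$. By (1),
$$\int ee^\top c_x(de)\preceq D_hI_d\qquad\text{for $\pi$-almost every }x .$$

Since $\pi(dx)\kappa(x,dx')$ is symmetric, the terms $S(x,e)$ and $S(x',e)$ contribute equally. This cancels the factor $\frac12$ in $\mathcal I$. Lemma 3, applied at each $x$, now gives
$$\mathcal I(u)\le\frac2h\iint S(x,e)\,c_x(de)\,\pi(dx)\le\frac{2D_h}h\int\operatorname{Ent}F_x(Z)\,\pi(dx).$$
This is the entropy bound. The variance bound follows in the same way from $m'(0)^2\le V(0)$ and (5), with $w^*$ in place of $w$ and $1/h$ in place of $2/h$. ∎

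### A.4 Proofs of Theorem 2 and Corollary 1

Let $g$ be bounded and measurable with $\inf g>0$. The MLSI and Lemma 2 give
$$\operatorname{Ent}_\pi(P_hg)\le\frac{CD_h}h\,\mathbb E\operatorname{Ent}(g(Y)\mid X). \tag{7}$$
The chain rule for entropy reads
$$\operatorname{Ent}_{\pi_h}g=\operatorname{Ent}_\pi(P_hg)+\mathbb E\operatorname{Ent}(g(Y)\mid X). \tag{8}$$

**Part 1.** For $g\in C_b^1$, the Gaussian LSI gives
$$\mathbb E\operatorname{Ent}(g(Y)\mid X)\le\frac h2\int\frac{\|\nabla g\|^2}g\,d\pi_h .$$
Combining this with (7) and (8) gives the constant $h+CD_h$.

**Part 2.** Equations (7) and (8) also give
$$\operatorname{Ent}_\pi(P_hg)\le\Big(1+\frac h{CD_h}\Big)^{-1}\operatorname{Ent}_{\pi_h}g .$$
This extends to all densities $g$ of finite entropy, by truncating $g$ to $[1/n,n]$ and using lower semicontinuity on the left. If $\rho'=g\pi_h$, then $\rho'Q_h=(P_hg)\pi$. So the backward step contracts KL divergence by the stated factor. The forward step does not increase it.

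**Part 3.** Take a partition $0<t_0<\dots<t_n=h$. By the Markov property of the heat flow, $P_h$ and $Q_h$ factor into the forward and backward kernels between consecutive times.

On $[0,t_0]$, and on any interval with $D_{t_i}=\infty$, use data processing. On the other intervals apply Lemma 1 to $\pi_{t_i}$, which has a smooth positive density and LSI constant $t_i+CD_{t_i}$. Each half-step therefore contracts by
$$\prod_i\Big(1+\frac{t_{i+1}-t_i}{t_i+CD_{t_i}}\Big)^{-1/q}.$$
Since $D_t$ is monotone, $1/(t+CD_t)$ is Riemann integrable on $[t_0,h]$. Refine the partition and then let $t_0\to0$. ∎

**Corollary 1.** The integral in part 3 is at least
$$s=\frac{h/2}{h+CD_{h/2}} .$$
So the forward step contracts KL divergence by $e^{-s}\le1/(1+s)=1-1/B_h$.

If $\rho=u\pi$, then $H_{\pi_h}(\rho P_h)=\operatorname{Ent}_\pi u-\mathbb E\operatorname{Ent}(u(X)\mid Y)$. This proves (3).

For an inexact step, the chain rule and data processing give
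$$H_\pi(\rho_{k+1})\le H_{\pi_h}(\rho_kP_h)+\varepsilon\le(1-1/B_h)H_\pi(\rho_k)+\varepsilon .$$
Iterating proves the second claim. ∎

### A.5 Proofs of Theorem 3 and Corollaries 2 and 3

Put $\tilde L=hL/D_h^*$, and let $f\in L^2(\pi)$. Conditional expectation minimizes squared error, and bounded functions are dense in $L^2(\pi_h)$. Hence, with infima over bounded $g$,
$$\langle f,(I-K_h)f\rangle=\inf_g\mathbb E\big(f(X)-g(Y)\big)^2=\inf_g\Big\{\|f-P_hg\|_{L^2(\pi)}^2+\mathbb E\operatorname{Var}(g(Y)\mid X)\Big\}.$$
We have $P_hg\in C_b^1$. By Lemma 2, the right side is at least
$$\inf_u\Big\{\|f-u\|_{L^2(\pi)}^2+\|\tilde L^{1/2}u\|_{L^2(\pi)}^2\Big\}=\big\langle f,\big(I-(I+\tilde L)^{-1}\big)f\big\rangle,$$
where $u$ ranges over the form domain. This proves (4).

Now take two points at distance $\ell\sqrt h$, with jump rate $b$. On mean-zero functions, $K_h$ acts as $\lambda(\ell)$ and $L$ acts as $2b$. Also $D_h^*=bh\ell^2w^*(\ell)$. So $\tilde L$ acts as $(1-\lambda(\ell))/\lambda(\ell)$, and (4) is an equality.

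Finally, the supremum of $\operatorname{Var}_\pi(P_hg)/\operatorname{Var}_{\pi_h}g$ over bounded $g$ is $1-1/\tau_h$. By the law of total variance,
$$\sup_g\frac{\operatorname{Var}_\pi(P_hg)}{\mathbb E\operatorname{Var}(g(Y)\mid X)}=\tau_h-1. \tag{9}$$
A Poincaré inequality and Lemma 2 bound this ratio by $CD_h^*/h$. ∎

**Corollary 2.** Put $T=2tD_h^*/h$ and $f_k=d\rho_k/d\pi-1$. The densities remain in $[0,M]$, so $\|e^{-tL}f_k\|^2\le M^2\xi(t)$, where norms are in $L^2(\pi)$. For $s\ge0$,
$$\frac s{1+s}\ge\frac{\min(1,Ts)}{1+T}\ge\frac{1-e^{-Ts}}{1+T}.$$
By $K_h^2\preceq K_h$, inequality (4) and the spectral theorem,
$$\|f_{k+1}\|^2\le\langle f_k,K_hf_k\rangle\le\|f_k\|^2-\frac{\|f_k\|^2-M^2\xi(t)}{1+T}.$$
Iterate this bound and use $\|f_0\|^2\le M$. ∎

**Corollary 3.** Here $\mathcal E(u)=\frac12\mathbb E(u(X_1)-u(X_0))^2$. Lemma 2 and (9) give
$$\inf_u\frac{\mathcal E(u)}{\operatorname{Var}_\pi u}\le\frac{D_h^*}{h(\tau_h-1)} .$$
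By stationarity and the triangle inequality in $L^2$,
$$1-\operatorname{Corr}\big(u(X_0),u(X_k)\big)=\frac{\mathbb E(u(X_k)-u(X_0))^2}{2\operatorname{Var}_\pi u}\le\frac{k^2\mathcal E(u)}{\operatorname{Var}_\pi u}.$$
For a reversible chain, use instead the spectral theorem and the inequality $1-s^k\le k(1-s)$ on $[-1,1]$. ∎

### A.6 Proof of Theorem 4

By scaling assume $h=1$, so $r=a$. Fix $g\in C_b^1$ and put
$$m(x)=\mathbb Eg(x+Z),\qquad V(x)=\operatorname{Var}g(x+Z),\qquad J=\mathbb E\|\nabla g(Y)\|^2 .$$
We must bound $\operatorname{Ent}_{\pi_1}(g^2)$ by a multiple of $J$. The Gaussian Poincaré inequality gives $\mathbb EV(X)\le J$.

Set $\delta=1/(1+a)$ and $\Gamma=1/\Phi(-a-2\delta)$. Since $\Phi'(s)/\Phi(-s)\le1+s$ for $s\ge0$, we have $\Gamma\le e^6/\Phi(-a)$.

**Step 1: a test function for $\nu$.** We use Gaussian quantiles, as in median smoothing (Chiang et al., 2020). Let
$$M_s(x)=\inf\{t:\mathbb P(g(x+Z)\le t)\ge\Phi(s)\}.$$
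By the Neyman–Pearson lemma, a set of probability at least $\Phi(s+\eta)$ under $\mathcal N(x,I_d)$ has probability at least $\Phi(s)$ under $\mathcal N(x',I_d)$ whenever $\|x-x'\|\le\eta$. Hence
$$M_{s-\eta}(x)\le M_s(x')\le M_{s+\eta}(x)\qquad\text{if }\|x-x'\|\le\eta. \tag{10}$$
Chebyshev's inequality gives $(M_s(x)-m(x))^2\le V(x)/\Phi(-|s|)$. Combined with (10), this gives
$$|M_s(X_0)-m(X)|\le\sqrt{\Gamma V(X)}\qquad\text{for }|s|\le2\delta. \tag{11}$$

Define the bounded Lipschitz function
$$G(x)=\frac1{2\delta}\int_{-\delta}^\delta M_s(x)\,ds .$$
Let $x',x''$ lie within $\delta/3$ of $X_0$, and put $\eta=\|x'-x''\|$. By (10) and (11),
$$G(x')-G(x'')\le\frac\eta{2\delta}\big(M_{\delta+\eta}(x'')-M_{-\delta}(x'')\big)\le\frac\eta{2\delta}\big(M_{2\delta}(X_0)-M_{-2\delta}(X_0)\big)\le\frac\eta\delta\sqrt{\Gamma V(X)} .$$
Apply the LSI for $\nu$, and the Poincaré inequality it implies, to mollifications of $G$. In the limit,
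$$\operatorname{Ent}_\nu(G^2)\le2C\Gamma(1+a)^2J,\qquad\operatorname{Var}_\nu G\le C\Gamma(1+a)^2J. \tag{12}$$
These bounds remain valid if a constant is added to $G$.

**Step 2: the entropy of the local variance.** We claim that
$$\operatorname{Ent}_\pi V\le(1+8C)(1+16a^2)J. \tag{13}$$

Let $W=V+\varepsilon$ with $\varepsilon>0$, and let $\phi=\log(W/\mathbb E_\pi W)$. With $Z'$ an independent copy of $Z$,
$$W(x)=\mathbb E\big[\tfrac12(g(x+Z)-g(x+Z'))^2+\varepsilon\big].$$
Thus $W(x)e^{\|x\|^2}$ is the Laplace transform of a positive measure, and $\phi(x)+\|x\|^2$ is convex. It follows that
$$\phi(x')\ge\phi(x)-\tfrac14\|\nabla\phi(x)\|^2-2\|x'-x\|^2. \tag{14}$$

Define
$$\psi(z)=\min_{\|x-z\|\le a}\phi(x),\qquad\Psi(z)=\inf_{z'}\big\{\psi(z')+4\|z-z'\|^2\big\}.$$
Since $\psi(X_0)\le\phi(X)$, we have $\mathbb Ee^{\psi(X_0)}\le1$.

We now use the theorem of Bobkov et al. (2001). Under an LSI with constant $C$, every bounded continuous $\psi$ satisfies
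$$\Big\|\exp\Big(\inf_{z'}\Big\{\psi(z')+\frac{\|\cdot-z'\|^2}{2t}\Big\}\Big)\Big\|_{L^{1+t/C}(\nu)}\le\|e^\psi\|_{L^1(\nu)} .$$
For singular $\nu$, this follows by applying it to $\nu P_s$ and letting $s\to0$. Taking $t=1/8$ gives $\mathbb Ee^{p\Psi(X_0)}\le1$ with $p=1+1/(8C)$. The variational formula for entropy then yields
$$\mathbb E[W(X)\Psi(X_0)]\le\frac1p\operatorname{Ent}_\pi W. \tag{15}$$

If $\|x'-z'\|\le a$, then $2\|x'-X\|^2\le4\|z'-X_0\|^2+16a^2$. So (14) implies
$$\Psi(X_0)\ge\phi(X)-\tfrac14\|\nabla\phi(X)\|^2-16a^2 .$$
Multiply by $W(X)$, take expectations and use (15). Since $\mathbb E_\pi[W\phi]=\operatorname{Ent}_\pi W$,
$$\frac{\operatorname{Ent}_\pi W}{1+8C}\le\frac14\,\mathbb E_\pi\frac{\|\nabla V\|^2}W+16a^2\,\mathbb E_\pi W .$$
We have $\nabla V(x)=2\mathbb E[(g(x+Z)-m(x))\nabla g(x+Z)]$. By Cauchy–Schwarz, the first term on the right is at most $J$. Letting $\varepsilon\to0$ proves (13).

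**Step 3: combining the bounds.** Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that
$$\operatorname{Ent}((g+c)^2)\le\operatorname{Ent}(g^2)+2\mathbb Eg^2\qquad\text{for every constant }c .$$
Adding a constant to $g$ shifts $m$ and $G$ and leaves $V$ and $J$ unchanged. So it suffices to bound $\operatorname{Ent}_{\pi_1}(g^2)+2\mathbb E_{\pi_1}g^2$ when $\mathbb E_\nu G=0$.

By (11) and $\Gamma\ge1$,
$$U:=\mathbb E[g(Y)^2\mid X]=m(X)^2+V(X)\le2G(X_0)^2+3\Gamma V(X).$$
For nonnegative random variables define
$$N(U)=\sup\{\mathbb E[U\zeta]:\zeta\ge0,\ \mathbb Ee^\zeta\le2\}.$$
This functional is monotone and sublinear. The variational formula gives $\operatorname{Ent}U\le N(U)\le\operatorname{Ent}U+\mathbb EU$. By the chain rule and the Gaussian LSI,
$$\begin{aligned}\operatorname{Ent}_{\pi_1}(g^2)+2\mathbb E_{\pi_1}g^2&\le2J+N(U)+2\mathbb EU\\&\le2J+2\big(\operatorname{Ent}_\nu(G^2)+3\operatorname{Var}_\nu G\big)+3\Gamma\big(\operatorname{Ent}_\pi V+3J\big).\end{aligned}$$
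By (12) and (13), this is at most a universal multiple of $\Gamma(1+a)^2(1+C)J$. ∎

### A.7 Sharpness and the Examples

**Sharpness of the exponents.** Let $h=1$, and let $\pi$ be uniform on $\{-a,a\}$ with $a\ge1$. Under $\pi_1$, the function $\max(-1,\min(1,ay))$ has variance at least $1/2$. Its mean squared derivative is $a^2\,\mathbb P(|Y|\le1/a)=O(ae^{-a^2/2})$. So the LSI constant of $\pi_1$ is $\Omega(e^{a^2/2}/a)$. This matches the exponent of Theorem 2 with $\ell=2a$, and that of Theorem 4 with $\nu=\delta_0$.

**Proof of Proposition 1.** The quadratic term cancels in the posterior, so the spins are independent given $Y$.

A Glauber update at site $i$ moves $\Theta^{1/2}\sigma$ by $v=s\,\Theta^{1/2}e_i$, where $e_i$ is the $i$-th coordinate vector and $|s|\le2$. Hence $\|v\|\le2\sqrt\beta$ and $\int vv^\top\kappa\preceq4\Theta$. It follows that
$$D_t\le\frac{8\beta}{\Phi(-\sqrt{\beta/t})},\qquad D_1^*\le\frac\beta{\Phi(-\sqrt\beta)} .$$

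Theorem 3 gives the upper bound in part 1. For the lower bound, apply the Efron–Stein inequality to the product posterior and then drop the conditioning on $Y$:
$$\operatorname{Var}_\mu u\le\tau_1\,\mathbb E\operatorname{Var}(u\mid Y)\le\tau_1\sum_i\mathbb E\operatorname{Var}(u\mid Y,\sigma_{-i})\le\tau_1\,\mathcal E(u).$$

The density of $\prod_i\mu_i$ relative to $\mu$ is at most $e^{\beta d/2}$. So part 2 follows from Theorem 2.

For part 3, Shearer's inequality for the product posterior gives
$$\mathbb E\operatorname{Ent}(u\mid Y)\le\sum_S\alpha_S\,\mathbb E\operatorname{Ent}(u\mid Y,\sigma_{S^c})\le\sum_S\alpha_S\,\mathbb E\operatorname{Ent}(u\mid\sigma_{S^c}).$$
Combine this with (3). ∎

**Proof of Proposition 2.** Fix $\varepsilon>0$. Take $A=I_d$ and $\kappa(x,dx')=\mathbf 1\{\|x-x'\|\le\Delta+\varepsilon\}\,\pi(dx')$.

Let $\bar u_i$ be the mean of $u$ on the $i$-th component. The Poincaré inequality on that component bounds $\int(u-\bar u_i)^2d\pi$ over it by a multiple of $\mathcal E(u)$.

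If components $i$ and $j$ are within distance $\Delta$, the pairs of their points within distance $\Delta+\varepsilon$ have positive $\pi\otimes\pi$ measure. Integrate
$$(\bar u_i-\bar u_j)^2\le3\big[(\bar u_i-u(x))^2+(u(x)-u(x'))^2+(u(x')-\bar u_j)^2\big]$$
over these pairs. This bounds $(\bar u_i-\bar u_j)^2$ by a multiple of $\mathcal E(u)$. The graph of components is connected, so the dynamics satisfies a Poincaré inequality with a constant independent of $h$. Theorem 3 then gives
$$\limsup_{h\to0}h\log\tau_h\le(\Delta+\varepsilon)^2/8 .$$

Conversely, the components split into two nonempty groups at distance at least $\Delta$. Let $f$ be the indicator of one group. Guessing the group nearest to $Y$ is correct unless $\sqrt h\|Z\|\ge\Delta/2$. Therefore
$$\frac{\operatorname{Var}_\pi f}{\tau_h}\le\langle f,(I-K_h)f\rangle\le\mathbb P\big(\sqrt h\|Z\|\ge\Delta/2\big)=e^{-(1+o(1))\Delta^2/(8h)} .$$
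Letting $\varepsilon\to0$ in the upper bound completes the proof. ∎
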